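\documentclass[letterpaper, 11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\calA}{{\mathcal{A}}}
\newcommand{\calE}{{\mathcal{E}}}
\newcommand{\calF}{{\mathcal{F}}}
\newcommand{\calL}{{\mathcal{L}}}
\newcommand{\calN}{{\mathcal{N}}}
\newcommand{\calV}{{\mathcal{V}}}
\newcommand{\calX}{{\mathcal{X}}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Restore}{\mathsf{Restore}}
\newcommand{\Flood}{\mathsf{Flood}}
\begin{document}

\title{Byzantine Scalar Optimization with Minimal Memory:\\
One Local Rule Attains the Optimal $\gamma$\\ on Every Feasible Directed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\[4pt]
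\end{center}

\centerline{\bf Abstract}

We consider the optimization of smooth scalar convex costs in a synchronous directed network of $n$ agents, up to $f$ of which are Byzantine. In the formulation of Su and Vaidya, the non-faulty agents must agree asymptotically, and must approach the set of minimizers of those convex combinations of their costs in which at least $\gamma$ weights are at least $\beta$. For algorithms in which an agent stores only its estimate and hears only its neighbors, Su and Vaidya obtained two achievable values of $\gamma$ under the reduced-graph condition, and asked for a better one.

We determine the best $\gamma$ for every directed network and every set of faulty agents, and show that the restrictions on memory and communication do not lower it. A single update rule works on every network in which Byzantine consensus is feasible, including networks that violate the reduced-graph condition. It achieves $\beta=1/(2\gamma)$ with the largest $\gamma$ that any deterministic algorithm can achieve with $\beta>0$. An agent stores and transmits only its estimate. It uses the iteration number, $n$, $f$, a bound on the gradients and their Lipschitz constant, and the identifiers of itself and its incoming neighbors. It needs no other knowledge of the network. The rule is order preserving and commutes with translations, but its schedule is exponentially long. If the network is known and the constraint set has length $D$, a variant reaches accuracy of order $\eta$ in $n^{O(f)}(1+D)/\eta^2$ iterations.

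\section{Introduction}
\label{sec:intro}

When some agents of a network are Byzantine, the others cannot be sure of minimizing the average of their own cost functions \cite{partI}. Su and Vaidya therefore proposed to minimize a convex combination of the non-faulty costs, and to judge an algorithm by the number $\gamma$ of costs that receive weight at least $\beta$. In a complete network with non-faulty set $\calN$, the best value is $\gamma=|\calN|-f$. It is attained, with $\beta=1/(2\gamma)$, by an iterative algorithm that carries only an estimate from one iteration to the next \cite{partI,partIII}.

Much less is known for directed networks. Two algorithms with local communication and minimal memory are analyzed in \cite{partIV}. For the first, $\gamma$ is the smallest size of a source component of a reduced graph, and the proved value of $\beta$ can be doubly exponentially small in $n$. For the second, $\gamma$ is governed by the smallest in-degree. No matching upper bound is given, and improving $\gamma$ is left there as an open problem. Both algorithms also require the \emph{reduced-graph condition}, which fails in networks as well connected as the hypercube, even for $f=1$ \cite{VTL}.

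That condition is inherited from iterative consensus. It is necessary there because the non-faulty estimates must stay in their convex hull in \emph{every} iteration \cite{VTL}. An optimization algorithm is under no such obligation, since each gradient step may already leave the hull by a vanishing amount. We show that this vanishing slack is enough to remove the whole gap in $\gamma$ between local algorithms with minimal memory and unrestricted algorithms.

\paragraph{\bf Contribution:}
For a set $F$ of faulty agents, let $\gamma^*(F)$ be the smallest size of a nonempty set of non-faulty agents that has at most $f$ non-faulty incoming neighbors. Call a network \emph{feasible} if it satisfies the condition of Tseng and Vaidya \cite{TV} for Byzantine consensus by unrestricted algorithms. All results concern scalar arguments and synchronous networks.
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, is one local rule with minimal memory that achieves $\gamma=\gamma^*(F)$ and $\beta=1/(2\gamma^*(F))$ on every feasible directed network and for every $F$. The rule knows neither the network nor $F$.
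\item This is optimal (Theorem~\ref{thm:upper}). No deterministic algorithm solves the problem on any other network, or exceeds $\gamma^*(F)$ for any $F$ with $\beta>0$, even with unbounded memory and full knowledge of the network. Since $\beta\le 1/\gamma$ always, our $\beta$ is within a factor of two of the best possible.
\item When the network is known, we obtain bounds on the number of iterations that are polynomial in $n$ for each fixed $f$. They hold for consensus with a known bound on the initial range (Theorem~\ref{thm:consensus}), and for optimization over a bounded interval (Theorem~\ref{thm:finite}).
\end{enumerate}
Unlike the algorithms of \cite{partIV}, our rule uses $n$, the constant $L$ defined below, and the identifiers of the incoming neighbors. It also uses the iteration number to follow a schedule, and not only to set a stepsize.

The idea is to let agents carry a signal along disjoint paths by displacing their own estimates slightly. A faulty agent can cause such a displacement too, and the displaced agents do not remember where they were. They must therefore be put back using the estimates of others. In a feasible \emph{directed} network there may be large sets with at most $2f$ incoming neighbors, and a majority vote from outside cannot put such a set back. Our main combinatorial result, Lemma~\ref{lem:fan}, shows that the paths can always be chosen so that they cover no such set. The resulting consensus procedure gives tiny influence to some agents. We compensate by raising the gradients to a high odd power.

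\subsection{Problem Formulation}

The network is a directed graph $G(\calV,\calE)$ without self-loops, where $\calV=\{1,\dots,n\}$ and $n\ge2$. Communication proceeds in synchronous iterations. The incoming neighbors of agent $i$ form the set $N_i^-$, and $i$ knows which of them sent each message. An unknown set $\calF$ of at most $f$ agents is Byzantine, where $f\ge1$. These agents know the entire execution and may send different values on different edges. Let $\calN=\calV-\calF$.

The constraint set $\calX\subseteq\reals$ is a closed interval with more than one point, possibly unbounded. Each agent $i$ holds an \emph{admissible} cost $h_i:\calX\to\reals$. As in \cite{partIV}, this means that $h_i$ is convex and differentiable, that $h_i'$ is $L$-Lipschitz with $|h_i'|\le L$, and that the minimizers of $h_i$ form a nonempty compact set. The set $\calX$ and the constant $L>0$ are known to all agents. The \emph{valid functions} and their optima are
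\begin{align*}
\calA(\beta,\gamma)&=\Big\{\sum_{i\in\calN}\alpha_ih_i~:~\alpha_i\ge0,~\sum_{i\in\calN}\alpha_i=1,~|\{i:\alpha_i\ge\beta\}|\ge\gamma\Big\},\\
Y(\beta,\gamma)&=\bigcup_{p\in\calA(\beta,\gamma)}\arg\min_{x\in\calX}p(x).
\end{align*}
Agent $i$ has an estimate $x_i[t]\in\calX$ after iteration $t$, with $x_i[0]$ arbitrary. Suppose that numbers $\beta_F>0$ and $\gamma_F\ge1$ are given for each set $F$ of at most $f$ agents. An algorithm \emph{achieves} $(\beta_F,\gamma_F)$ on $G$ if, in every execution and for all $i,j\in\calN$,
\begin{align}
\label{eq:goal}
\lim_{t\to\infty}|x_i[t]-x_j[t]|=0\qquad\text{and}\qquad
\lim_{t\to\infty}Dist\big(x_i[t],\,Y(\beta_\calF,\gamma_\calF)\big)=0.
\end{align}
This is the form of the guarantees in \cite{partIV}. It does not require the estimates to converge to a single point.

An algorithm is \emph{local with minimal memory} if in iteration $t$ agent $i$ transmits only $x_i[t-1]$, and computes $x_i[t]$ from $t$, $x_i[t-1]$, $h_i'(x_i[t-1])$ and the values just received. This restriction would mean little if extra data could be packed into the digits of the estimate. We therefore call such an algorithm \emph{regular} if it has two more properties:
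\begin{itemize}
\item for a fixed cost $h_i$, the new estimate is nondecreasing in the old estimate and in each received value;
\item translating the old estimate, the received values, $\calX$ and the argument of $h_i$ by a common constant translates the new estimate by that constant.
\end{itemize}
Algorithm 1 of \cite{partIV} is regular once its stepsize is small. In the absence of costs and constraints, a regular update depends only on differences of estimates, and is nonexpansive in the maximum norm \cite{CT}. All our algorithms are regular.

\subsection{Related Work}

The problem was introduced in \cite{partI} and developed in \cite{partIII,partIV,TAC}. A \emph{reduced graph} is obtained from $G$ by deleting a set of at most $f$ faulty agents, and then at most $f$ further incoming edges at each remaining agent. The reduced-graph condition asks that every reduced graph contain an agent with paths to all the others. It characterizes iterative consensus with validity in every iteration \cite{VTL}. Graph robustness plays the corresponding role in \cite{LZKS}, and in the resilient optimization algorithm of Sundaram and Gharesifard \cite{SG}.

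Unrestricted algorithms need less. For undirected networks, $n\ge3f+1$ and $(2f+1)$-connectivity are necessary and sufficient for consensus \cite{Dolev,FLM}. Tseng and Vaidya \cite{TV} found the tight condition for directed networks. The iterative algorithms of \cite{multihop,YI} weaken the reduced-graph condition by forwarding messages over several hops, which our model forbids.

We borrow several ideas. Accepting a value when $f+1$ disjoint paths support it, and cycling through the candidate fault sets, come from \cite{TV}. Voting over $2f+1$ disjoint paths goes back to \cite{Dolev}. Theorem~\ref{thm:upper} is an indistinguishability argument of the kind used in \cite{FLM,TV,partI}. Bounding the step that a neighbor can induce is used in \cite{BBJ,HKJ} to limit the bias caused by faulty agents; here the bias is undone exactly. Our recursive order of restoration is a form of nested dissection \cite{George}. Balancing two extreme gradients, which yields the weight $1/(2\gamma)$, is the principle behind \cite{partIII} and Algorithm 2 of \cite{partIV}. We obtain this balance without exchanging gradients, from the familiar fact that a sum of high powers is dominated by its largest term.

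\subsection{Preliminaries}

We write $P_\calX$ for the projection onto $\calX$, and $\med$ for the median of a multiset of odd size. For $S\subseteq\calV$, let $N^-(S)$ be the set of agents outside $S$ that have an edge into $S$. For fixed $Z\subseteq\calV$, the function $d(S)=|N^-(S)\cap Z|$ is the coverage function $|(S\cup N^-(S))\cap Z|$ minus $|S\cap Z|$. Hence it is submodular:
\begin{align}
\label{eq:sub}
d(S\cup T)+d(S\cap T)\le d(S)+d(T).
\end{align}

Let $R\subseteq\calV$ and $v\notin R$. A \emph{$k$-fan from $R$ to $v$} is a family of $k$ directed paths that start in $R$, have no other vertex in $R$, end at $v$, and pairwise share only $v$. We call $v$ its \emph{target}. Its \emph{interior} is the set of its vertices outside $R\cup\{v\}$. We use the following form of Menger's theorem.

\begin{lemma}[Menger]
\label{lem:menger}
Let $R$ and $W$ be disjoint sets and let $v\in W$. There is a $k$-fan from $R$ to $v$ with interior in $W$ if and only if $|N^-(T)\cap(R\cup W)|\ge k$ for every $T$ with $v\in T\subseteq W$.
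\end{lemma}

\section{Byzantine Fault Tolerance}

We begin with the graph condition and the limit that applies to all algorithms. We then present the algorithm that meets this limit.

\begin{definition}
Let $|F|\le f$. A nonempty set $S\subseteq\calV-F$ is \emph{$F$-isolated} if $|N^-(S)-F|\le f$. A set $R\subseteq\calV-F$ is \emph{$F$-spreading} if it meets every $F$-isolated set. The smallest size of an $F$-isolated set is denoted by $\gamma^*(F)$.
\end{definition}

\begin{assumption}
\label{ass}
For every $F$ with $|F|\le f$, any two $F$-isolated sets intersect.
\end{assumption}

A graph that satisfies Assumption~\ref{ass} is called \emph{feasible}. This is the condition of \cite{TV}, in the form given in \cite[Theorem 5.2]{multihop}. It forces $n\ge3f+1$: otherwise $\calV$ splits into a set $F$ and two nonempty sets, all of size at most $f$, and the latter two are $F$-isolated.

\begin{lemma}
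\label{lem:basic}
In a feasible graph, the following hold for every $F$ with $|F|\le f$.
\begin{enumerate}
\item[(a)] In every partition of $\calV-F$ into two parts, one part is $F$-spreading.
\item[(b)] A subset of $\calV-F$ that omits fewer than $\gamma^*(F)$ agents of $\calV-F$ is $F$-spreading.
\item[(c)] Every inclusion-minimal $F$-spreading set has at most $f+1$ elements.
\item[(d)] Every nonempty $S\subseteq\calV$ with $|N^-(S)|\le2f$ has at least $f+1$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
If a set is not $F$-spreading, its complement in $\calV-F$ contains an $F$-isolated set. This gives (a) and (b).

For (c), let $R=\{r_1,\dots,r_k\}$ be minimal. For each $j$ there is an $F$-isolated set $S_j$ with $S_j\cap R=\{r_j\}$. Put $d(S)=|N^-(S)-F|$ and $T_j=S_1\cup\dots\cup S_j$. For $j\ge2$, the set $T_{j-1}\cap S_j$ is nonempty by Assumption~\ref{ass}, and it misses $R$. Thus $d(T_{j-1}\cap S_j)\ge f+1$, and (\ref{eq:sub}) gives $d(T_j)\le d(T_{j-1})-1$. Hence $0\le d(T_k)\le f-(k-1)$.

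For (d), suppose $|S|\le f$. Choose $F'\subseteq N^-(S)$ with $|F'|\le f$ and $|N^-(S)-F'|\le f$. Since $n>2f$, the set $\calV-F'-S$ is nonempty. Both it and $S$ are $F'$-isolated, a contradiction.
\eproof
\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose that a deterministic algorithm, with arbitrary memory and messages and with knowledge of $G$, achieves $(\beta_F,\gamma_F)$ on $G$, where all $\beta_F>0$. Then $G$ is feasible, and $\gamma_F\le\gamma^*(F)$ for every $F$.
\end{theorem}

\begin{proof}
For $c$ in the interior of $\calX$, let $h^c$ be a function with derivative $L\med\{-1,x-c,1\}$. It is admissible, and $c$ is its only minimizer.

Fix $F$ and disjoint $F$-isolated sets $S_1,\dots,S_r$. Give the cost $h^{c_j}$ to all agents in $S_j$, and any admissible costs to the other agents. We claim that the agents in $F$ can make the estimates in $S_j$ converge to $c_j$, for all $j$ at once.

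Construct executions $E_0,E_1,\dots,E_r$ together, one iteration at a time, from the same initial estimates. In $E_0$ the costs are as above and $F$ is faulty. In $E_j$ every cost is $h^{c_j}$, and the faulty set is $F_j=N^-(S_j)-F$. In $E_0$ the agents of $F$ send to $S_j$ what they send in $E_j$, where they are non-faulty. In $E_j$ the agents of $F_j$ send to $S_j$ what they send in $E_0$, where they are non-faulty. All other faulty messages are arbitrary. By induction, each agent of $S_j$ has the same history in $E_0$ and $E_j$. In $E_j$ its estimate tends to $c_j$ by (\ref{eq:goal}). This proves the claim.

If $G$ were not feasible, the claim with $r=2$ and $c_1\ne c_2$ would contradict agreement. Next take $r=1$ and $|S_1|=\gamma^*(F)$. Give the cost $h^c$ to $S_1$ and the cost $h^{c'}$ to all other agents, where $0<c'-c\le1$. If $\gamma_F>|S_1|$, every valid $p$ has $p'(c)\le-\beta_FL(c'-c)$. Since $p'$ is $L$-Lipschitz, all minimizers of $p$ are at least $c+\beta_F(c'-c)$. But the estimates in $S_1$ tend to $c$, contradicting (\ref{eq:goal}).
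\eproof
\end{proof}

For the rest of the report $G$ is feasible. In a given execution we write
\[
\gamma=\gamma^*(\calF),\qquad \beta=\frac1{2\gamma},\qquad \calA=\calA(\beta,\gamma),\qquad Y=Y(\beta,\gamma).
\]
For $x\in\calX$, let $g_1(x)\le\dots\le g_{|\calN|}(x)$ be the gradients $h_i'(x)$, $i\in\calN$, in sorted order.

\begin{lemma}
\label{lem:valid}
For each $x\in\calX$, the set $\{p'(x):p\in\calA\}$ is an interval $[a(x),b(x)]$. The functions $a$ and $b$ are continuous and nondecreasing, and
\begin{align}
\label{eq:a}
a(x)\le\frac{\gamma+1}{2\gamma}\,g_1(x)+\frac{\gamma-1}{2\gamma}\,g_\gamma(x)\le\frac{g_1(x)+g_\gamma(x)}2.
\end{align}
The set $Y$ is a nonempty compact interval $[y^-,y^+]$. For $z\in\calX$, we have $a(z)>0$ if $z>y^+$, and $b(z)<0$ if $z<y^-$.
\end{lemma}

\begin{proof}
The valid weight vectors form a union of compact convex sets, one for each set $I$ of $\gamma$ agents that are required to have weight at least $\beta$. The sets for $I$ and $J$ both contain the uniform vector on $I\cup J$. So the union is compact and connected, which gives the claims about $[a(x),b(x)]$. For (\ref{eq:a}), give weight $(\gamma+1)/(2\gamma)$ to the smallest gradient at $x$, and weight $\beta$ to each of the next $\gamma-1$.

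By the first-order optimality conditions, a point $x\in\calX$ belongs to $Y$ exactly when
\[
\big(a(x)\le0\text{ or }x=\min\calX\big)\quad\text{and}\quad\big(b(x)\ge0\text{ or }x=\max\calX\big).
\]
The first condition defines a closed initial segment of $\calX$, and the second a closed final segment. Every valid function is strictly increasing to the right of the convex hull of the minimizers of the non-faulty costs, and strictly decreasing to its left. This hull is compact, so $Y$ is nonempty and bounded. A point $z>y^+$ satisfies the second condition, so it violates the first. The case $z<y^-$ is symmetric.
\eproof
\end{proof}

\subsection{Exchange Local Estimates on a Schedule}

A \emph{library} $\calL$ is a set of feasible graphs on $\calV$ that is known to all agents and contains $G$. If the network is known, we take $\calL=\{G\}$. If it is not, we take all feasible graphs on $\calV$, and then $\calL$ depends only on $n$ and $f$. Let
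\[
K=|\calL|\,(2n)^{3f+5}.
\]

A \emph{move} of a graph $H\in\calL$ is a triple $(i,Q,s)$. Here $i$ is an agent, $Q$ is a multiset of odd cardinality consisting of copies of $i$ and incoming neighbors of $i$ in $H$, and $s\ge1$ is the \emph{size} of the move. We say that agent $i$ \emph{follows} $H$ if its set of incoming neighbors in $H$ is $N_i^-$. Each agent can check this by itself. The move is executed \emph{at scale} $\delta>0$ in one iteration, as follows.
\begin{enumerate}
\item \emph{Transmit step:} Every agent sends its estimate to its outgoing neighbors.
\item \emph{Receive step:} Agent $i$ lets $w_j$ be the projection onto $\calX$ of the value received from $j$. It uses $x_i[t-1]$ for $w_i$ and for any missing value.
\item \emph{Update step:} If agent $i$ follows $H$, it sets
\begin{align}
\label{eq:move}
x_i[t]=\med\big\{x_i[t-1]-s\delta,~~\med\{w_j:j\in Q\},~~x_i[t-1]+s\delta\big\}.
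\end{align}
Otherwise it keeps its estimate. All other agents keep their estimates.
\end{enumerate}
In words, agent $i$ steps toward the median of $Q$ by at most $s\delta$. The \emph{sweep} is a fixed finite list of moves, constructed below, that depends only on $\calL$ and $f$. Let $q$ be the least odd integer with $q\ge n\ln(2K)$, and let
\[
\lambda_k=\frac1{qk},\qquad \delta_k=\frac{\lambda_k}{k}.
\]

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1}, epoch $k=1,2,\dots$
\smallskip\hrule
\begin{enumerate}
\item \emph{Gradient step} (one iteration): Every agent $i$ sets
\[
x_i[t]=P_\calX\Big[x_i[t-1]-\lambda_k\big(h_i'(x_i[t-1])/L\big)^q\Big].
\]
\item \emph{Consensus steps:} The sweep is executed $k^2$ times at scale $\delta_k$.
\end{enumerate}
\hrule\medskip

The position in this schedule is a function of $t$, so no agent has to store it. The update (\ref{eq:move}) is order preserving and commutes with translations. So does the gradient step, because $(h_i'/L)^q$ is $q$-Lipschitz and $\lambda_k\le1/q$. Thus Algorithm~1 is regular.

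\begin{theorem}
\label{thm:main}
Let $G$ be feasible and let $\calL$ be a library. For admissible costs, Algorithm 1 achieves
\[
\gamma_F=\gamma^*(F)\qquad\text{and}\qquad\beta_F=\frac1{2\gamma^*(F)}
\]
on $G$. In particular, with the library of all feasible graphs, one and the same regular algorithm does so on every feasible network with $n$ agents.
\end{theorem}

\begin{remark}
An undirected graph is feasible exactly when $n\ge3f+1$ and it is $(2f+1)$-connected \cite{multihop}. Then every $F$-isolated set $S$ has $S\cup N^-(S)\cup F=\calV$, so $\gamma^*(F)=n-|F|-f$. Thus a hypercube of dimension $2f+1$ supports the same $\gamma$ as the complete graph.

The gain can be large even under the reduced-graph condition. Take an undirected clique made of $2f+1$ groups of $2f+1$ agents. Join each group to a hub of its own, and join each of many further agents to all the hubs. In any reduced graph, some clique agent reaches the rest of the clique, each hub keeps an edge from the clique, and each further agent keeps an edge from a hub. So the reduced-graph condition holds, which also implies feasibility. Each clique agent has only one neighbor outside the clique, and the minimum degree is $2f+1$. The two values of $\gamma$ in \cite{partIV} are therefore at most $(2f+1)^2$ and $f+2$, while Theorem~\ref{thm:main} gives at least $n-2f$.
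\end{remark}

To prove Theorem~\ref{thm:main}, we first choose the paths along which signals travel, then construct the sweep, and finally analyze the gradient steps.

\subsubsection{Choice of the Paths}

Part (a) of the next lemma will allow displaced agents to be put back. Part (b) will keep the sizes of the required moves polynomial for fixed $f$.

\begin{lemma}
\label{lem:fan}
In a feasible graph, let $|F|\le f$ and let $R\ne\calV-F$ be $F$-spreading. Then there is an $(f+1)$-fan from $R$ to some $v\in\calV-F-R$ that avoids $F$, and whose interior $P$ has the following properties.
\begin{enumerate}
\item[(a)] Every nonempty $S\subseteq P$ satisfies $|N^-(S)|\ge2f+1$.
\item[(b)] Every nonempty $S\subseteq P$ can be partitioned into possibly empty sets $C,S_1,S_2$ such that $|C|\le f+1$, $|S_1|\le|S|/2$, $|S_2|\le|S|/2$, and no edge goes from $S_2$ to $S_1$.
\end{enumerate}
\end{lemma}

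\begin{proof}
No subset of $\calV-F-R$ is $F$-isolated. By Lemma~\ref{lem:menger}, every agent in $\calV-F-R$ is the target of an $(f+1)$-fan from $R$ that avoids $F$. Among all these fans, \emph{for all targets}, choose one with the fewest interior vertices. Let $v$ be its target and $P$ its interior. Put $W=P\cup\{v\}$ and $\partial T=N^-(T)\cap(R\cup W)$.

If $v\in T\subseteq W$, each of the $f+1$ paths enters $T$ from a vertex of $\partial T$, so $|\partial T|\ge f+1$. Call such a $T$ \emph{tight} if $|\partial T|=f+1$. We use three facts.
\begin{itemize}
\item If $T$ is tight, each path contains exactly one vertex of $\partial T$. The vertices of the path that lie in $T$ are exactly those after this vertex.
\item Unions and intersections of tight sets are tight, by (\ref{eq:sub}).
\item For each $u\in P$ there is a tight set $T_u$ with $u\in\partial T_u$. Indeed, no $(f+1)$-fan from $R$ to $v$ has its interior in $P-\{u\}$. So Lemma~\ref{lem:menger} gives a set $T$ with $v\in T\subseteq W-\{u\}$ and $|\partial T-\{u\}|\le f$.
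\end{itemize}

\paragraph{Proof of (a).}
Suppose not, and let $S\subseteq P$ be an inclusion-minimal nonempty set with $|N^-(S)|\le2f$.

We first show that no path contains two vertices of $S$. Suppose that $u,u'\in S$ and that $u$ precedes $u'$ on a path. Let $T=T_u$ and $S'=S\cap T$. Then $u'\in S'$ and $u\notin S'$, and
\[
N^-(S')\subseteq(S\cap\partial T)\cup N^-(S).
\]
For each $c\in S\cap\partial T$, let $e_c$ be the vertex just before the first vertex of $S$ on the path through $c$. The vertices $e_c$ lie on different paths and belong to $N^-(S)$. Since $e_c$ strictly precedes $c$, it lies in $R\cup W$ but not in $T\cup\partial T$. It therefore has no edge into $T$, and so $e_c\notin N^-(S')$. Consequently,
\[
|N^-(S')|\le|S\cap\partial T|+\big(|N^-(S)|-|S\cap\partial T|\big)\le2f,
\]
contradicting the minimality of $S$.

By Lemma~\ref{lem:basic}(d), $S$ now has exactly one vertex on each path. Let $E\subseteq N^-(S)$ consist of the $f+1$ predecessors of these vertices. Every nonempty proper subset of $S$ has at least $2f+1$ incoming neighbors. At most $|N^-(S)-E|\le f-1$ of them lie outside $E\cup S$. The set $S$ itself has $f+1$ incoming neighbors in $E$. Fix any $u\in S$. By Lemma~\ref{lem:menger}, there is an $(f+1)$-fan from $E$ to $u$ with interior in $S$.

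Extend its paths backward along the original paths from $E$ to $R$. These initial segments are disjoint and avoid $S$. We obtain an $(f+1)$-fan from $R$ to $u$ with interior in $P-\{u\}$, contradicting the choice of the original fan.

\paragraph{Proof of (b).}
Write $\overline T=T\cup\partial T$; this operation preserves inclusion. The union $T$ of all tight sets has $\overline T\supseteq P$. So we can choose an inclusion-minimal tight set $T$ with $|\overline T\cap S|>|S|/2$. Put
\[
C=S\cap\partial T,\qquad S_1=S\cap T,\qquad S_2=S-\overline T.
\]
Only the bound $|S_1|\le|S|/2$ needs proof, and we may assume that $S_1$ is nonempty. For $u\in S_1$, the set $T\cap T_u$ is a tight proper subset of $T$. Let $T'$ be a maximal tight proper subset of $T$.

We claim that $T\subseteq\overline{T'}$. Otherwise take $u\in T-\overline{T'}$. Then $u\in P$, and its successor on its path lies in $T\cap T_u$ but not in $T'$. The tight set $T'\cup(T\cap T_u)$ contains this successor and omits $u$, so it lies strictly between $T'$ and $T$. This contradiction proves the claim. The minimality of $T$ now gives $|S_1|\le|\overline{T'}\cap S|\le|S|/2$.
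\eproof
\end{proof}

\subsubsection{Construction of the Sweep}

Fix $H\in\calL$. In the next three definitions, all graph notions refer to $H$, and all choices are fixed in advance.

A \emph{transfer of size $s$} along an $(f+1)$-fan or a $(2f+1)$-fan is the following list of moves. On each path, each interior vertex $u$ in order makes the move $(u,\{u^-\},s)$, where $u^-$ is its predecessor. Then the target $v$ makes the move $(v,Q,s)$. Here $Q$ consists of the predecessors of $v$ on the paths, together with $f$ copies of $v$ in the case of an $(f+1)$-fan. In both cases $|Q|=2f+1$.

Let $P$ be an interior given by Lemma~\ref{lem:fan}, and let $S\subseteq P$. The list $\Restore(S,s)$ is empty if $S$ is empty. Otherwise take the partition $C,S_1,S_2$ from Lemma~\ref{lem:fan}(b), write $C=\{u_1,\dots,u_r\}$, and proceed as follows.
\begin{enumerate}
\item For $\ell=1,\dots,r$, make a transfer of size $2^{\ell-1}s$ along a $(2f+1)$-fan from $(\calV-S)\cup\{u_1,\dots,u_{\ell-1}\}$ to $u_\ell$. This fan exists by Lemmas~\ref{lem:menger} and \ref{lem:fan}(a).
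\item Run $\Restore(S_1,2^rs)$, and then $\Restore(S_2,2^rs)$.
\end{enumerate}

Let $R$ be $F$-spreading. The list $\Flood(F,R)$ is empty if $R=\calV-F$. Otherwise take the fan of Lemma~\ref{lem:fan}, with target $v$ and interior $P$, and proceed as follows.
\begin{enumerate}
\item Make a transfer of size $1$ along this fan, and run $\Restore(P,1)$. We call this a \emph{block}.
\item Run $\Flood(F,R\cup\{v\})$.
\end{enumerate}

The sweep is the concatenation of the lists $\Flood(F,R)$, over all $H\in\calL$, all $F$ with $|F|\le f$, and all inclusion-minimal $F$-spreading sets $R$ of $H$.

\begin{proposition}
\label{prop:size}
The sizes of the moves in the sweep add up to at most $K-1$. Hence a sweep at scale $\delta$ lasts at most $K-1$ iterations, during which each non-faulty estimate travels at most $(K-1)\delta$.
\end{proposition}

\begin{proof}
By induction on $|S|$, the list $\Restore(S,s)$ has $|S|$ transfers, each of size at most $s(2|S|)^{f+1}$. So each list $\Flood(F,R)$ has at most $n$ blocks, each block has at most $n$ transfers, and each transfer has at most $n$ moves of size at most $(2n)^{f+1}$. By Lemma~\ref{lem:basic}(c), each $H$ has at most $(2n)^{2f+1}$ pairs $(F,R)$. The total is at most $|\calL|\,n^3(2n)^{3f+2}\le K-1$.
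\eproof
\end{proof}

The next two lemmas are stated for upper bounds on the estimates. Their mirror images hold for lower bounds, because (\ref{eq:move}) commutes with negation. Both rest on the following consequence of (\ref{eq:move}), for a non-faulty agent $i$ that performs the update:
\begin{align}
\label{eq:key}
\text{if $x_i[t-1]\le U+s\delta$, and $w_j\le U$ for a majority of $Q$, then $x_i[t]\le U$.}
\end{align}

\begin{lemma}
\label{lem:safe}
Consider any block of any graph $H\in\calL$, executed on $G$ at scale $\delta$. If all non-faulty estimates are at most $U$ before the block, then they are at most $U$ after it.
\end{lemma}

\begin{proof}
All graph notions in this proof refer to $H$. A non-faulty agent that does not follow $H$ never moves during the block, so its estimate stays at most $U$. An agent that follows $H$ really has all the incoming edges that its moves use.

Consider a transfer of size $s$. Suppose that beforehand the non-faulty starting vertices of the fan have estimates at most $U$, and its other non-faulty vertices have estimates at most $U+s\delta$. Along a path with no faulty vertex, (\ref{eq:key}) and the previous paragraph show by induction that each interior vertex is at most $U$ after its turn. All non-faulty interior vertices end at most $U+2s\delta$. If the target is non-faulty, at most $f$ paths contain a faulty vertex. Therefore, by (\ref{eq:key}):
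\begin{itemize}
\item a non-faulty target of a $(2f+1)$-fan ends at most $U$;
\item a non-faulty target of an $(f+1)$-fan ends at most $U$ if it started at most $U$, since one path and the $f$ copies of the target form a majority.
\end{itemize}

Next we claim the following about any call $\Restore(S,s)$ in the block, which moves only agents in $S$. Suppose that beforehand the non-faulty estimates are at most $U+s\delta$ in $S$, and at most $U$ in $N^-(S)$. Then afterwards they are at most $U$ in $S$.

We use induction on $|S|$. The fan to $u_\ell$ starts in $N^-(S)\cup\{u_1,\dots,u_{\ell-1}\}$, and its other vertices lie in $S-\{u_1,\dots,u_{\ell-1}\}$. So after the $\ell$-th transfer, the non-faulty estimates are at most $U$ in $\{u_1,\dots,u_\ell\}$, and at most $U+2^\ell s\delta$ in the rest of $S$. Since $N^-(S_1)\subseteq C\cup N^-(S)$, the induction hypothesis applies to $\Restore(S_1,2^rs)$. This call leaves $S_2$ untouched. Since $N^-(S_2)\subseteq C\cup S_1\cup N^-(S)$, the hypothesis then applies to $\Restore(S_2,2^rs)$. This proves the claim.

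The first transfer of the block starts with all non-faulty estimates at most $U$, and moves each agent by at most $\delta$. After it, the non-faulty estimates are at most $U+\delta$ in $P$, and at most $U$ everywhere else, including the target. The claim for $\Restore(P,1)$ completes the proof.
\eproof
\end{proof}

Lemma~\ref{lem:safe} holds even if the block was designed for the wrong graph and the wrong fault set. This is why the agents need to know neither. Progress comes from the blocks for which both are right. The \emph{spread} is the difference between the largest and smallest non-faulty estimates.

\begin{lemma}
\label{lem:progress}
Consider $m$ consecutive sweeps at scale $\delta$.
\begin{enumerate}
\item[(a)] Suppose that initially all non-faulty estimates are at most $U$, and those in some $\calF$-spreading set of $G$ are at most $U-\Delta$, where $\Delta\ge0$. Then finally all non-faulty estimates are at most
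\[
U-\delta\min\{m,\lfloor\Delta/(K\delta)\rfloor\}.
\]
\item[(b)] If the initial spread is $\sigma$, the final spread is at most $\sigma-\delta\min\{m,\lfloor\sigma/(2K\delta)\rfloor\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider $\Flood(\calF,R)$ for $H=G$, which every agent follows. Suppose that it starts with all non-faulty estimates at most $U'$, and those in $R$ at most $U'-\delta$. The fan of its first block contains no faulty agent. Applying (\ref{eq:key}) with the bound $U'-\delta$ and $s=1$ along the paths, we see that the target $v$ ends at most $U'-\delta$. The restoration does not move $R\cup\{v\}$. By Lemma~\ref{lem:safe}, all non-faulty estimates are at most $U'$ after the block. So the hypothesis holds again for $R\cup\{v\}$. By induction, $\Flood(\calF,R)$ ends with all non-faulty estimates at most $U'-\delta$.

For (a), let $R$ be a minimal $\calF$-spreading subset of the given set. Let $1\le j\le\min\{m,\Delta/(K\delta)\}$, and suppose that sweep $j$ starts with all non-faulty estimates at most $U'=U-(j-1)\delta$. By Proposition~\ref{prop:size}, throughout this sweep the estimates in $R$ are at most
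\[
U-\Delta+j(K-1)\delta\le U-j\delta=U'-\delta.
\]
The blocks before $\Flood(\calF,R)$ preserve the bound $U'$. This list lowers it to $U-j\delta$, and all later blocks preserve the new bound. Induction on $j$ proves (a).

For (b), split $\calN$ into the agents whose estimates are at most the midpoint of the non-faulty range, and the rest. One part is $\calF$-spreading by Lemma~\ref{lem:basic}(a). Apply (a) or its mirror image with $\Delta=\sigma/2$ to one end of the range, and Lemma~\ref{lem:safe} or its mirror image to the other end.
\eproof
\end{proof}

\subsubsection{Convergence Analysis of Algorithm 1}

We now prove Theorem~\ref{thm:main}. Let $M_k$ and $m_k$ be the largest and smallest non-faulty estimates at the start of epoch $k$, and let $\sigma_k=M_k-m_k$. By Lemma~\ref{lem:safe} and Proposition~\ref{prop:size}, throughout epoch $k$ the non-faulty estimates stay within $\lambda_k+K\delta_k$ of $[m_k,M_k]$. This margin tends to zero. It is therefore enough to show that
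\begin{align}
\label{eq:three}
\lim_{k\to\infty}\sigma_k=0,\qquad\limsup_{k\to\infty}M_k\le y^+,\qquad\liminf_{k\to\infty}m_k\ge y^-.
\end{align}

\paragraph{Agreement.}
The gradient step raises the spread by at most $2\lambda_k$. The map $\varphi(\sigma)=\sigma-\min\{1/q,\sigma/(2K)\}$ is nondecreasing and $1$-Lipschitz. Since $k^2\delta_k=1/q$, Lemma~\ref{lem:progress}(b) gives
\[
\sigma_{k+1}\le\varphi(\sigma_k+2\lambda_k)+\delta_k\le\varphi(\sigma_k)+3\lambda_k.
\]
Fix $\epsilon>0$ and let $c=\min\{1/q,\epsilon/(2K)\}$. Once $3\lambda_k\le c/2$, we have $\sigma_{k+1}\le\max\{\sigma_k,\epsilon\}-c/2$. Hence $\sigma_k\le\epsilon$ for all large $k$.

\paragraph{Optimality.}
If $y^+=\max\calX$, the second claim of (\ref{eq:three}) is trivial. Otherwise fix $z\in\calX$ with $z>y^+$, so that $a(z)>0$ by Lemma~\ref{lem:valid}. Take $k$ so large that $\lambda_k\le z-y^+$, and put $M=\max\{M_k,z\}$. Since $a(M)\ge a(z)>0$, inequality (\ref{eq:a}) gives
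\[
g_\gamma(M)\ge a(z)\qquad\text{and}\qquad g_1(M)\ge-\frac{\gamma-1}{\gamma+1}\,g_\gamma(M)\ge-\Big(1-\frac1n\Big)g_\gamma(M).
\]
Let $\rho=(g_\gamma(M)/L)^q$ and $\rho_0=(a(z)/L)^q$, so that $0<\rho_0\le\rho\le1$. By the choice of $q$, we have $(1-1/n)^q\le1/(2K)$. Since $q$ is odd,
\begin{align}
\label{eq:power}
\big(h_i'(M)/L\big)^q\ge-\frac{\rho}{2K}\quad\text{for all }i\in\calN,\qquad\quad
\big(h_i'(M)/L\big)^q\ge\rho\quad\text{for all }i\in R,
\end{align}
where $R=\{i\in\calN:h_i'(M)\ge g_\gamma(M)\}$. The set $R$ omits at most $\gamma-1$ non-faulty agents, so it is $\calF$-spreading by Lemma~\ref{lem:basic}(b).

The gradient step is order preserving. After it, the estimate of each $i\in\calN$ is therefore at most
\[
P_\calX\big[M-\lambda_k(h_i'(M)/L)^q\big]\le M-\lambda_k(h_i'(M)/L)^q.
\]
The inequality holds because the argument of $P_\calX$ is at least $z-\lambda_k\ge y^+$, and $y^+\in\calX$. By (\ref{eq:power}), Lemma~\ref{lem:progress}(a) applies with $U=M+\lambda_k\rho/(2K)$ and $\Delta=\lambda_k\rho$. Since $\Delta/(K\delta_k)\le k^2$, we get
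\[
M_{k+1}\le M+\frac{\lambda_k\rho}{2K}-\frac{\lambda_k\rho}{K}+\delta_k\le M-\lambda_k\Big(\frac{\rho_0}{2K}-\frac1k\Big).
\]
Thus, for all large $k$,
\[
M_{k+1}\le\max\{M_k,z\}-\frac{\rho_0}{4K}\,\lambda_k.
\]
As $\sum_k\lambda_k=\infty$, the sequence $M_k$ eventually falls to at most $z$ and stays there. Letting $z$ decrease to $y^+$ proves the second claim of (\ref{eq:three}). The third follows by reflecting the real line. This completes the proof of Theorem~\ref{thm:main}.
\eproof

\section{Convergence Rates}

The results of this section hold for every library. They are of most interest when the network is known, since then $K=(2n)^{3f+5}$.

\subsection{Iterative Approximate Byzantine Consensus}

Here there are no costs and $\calX=\reals$. Let $I$ be the convex hull of the initial non-faulty estimates, and suppose that its length is at most a known number $D$. If the estimates may never leave $I$, the reduced-graph condition is necessary \cite{VTL}. We allow them to overshoot $I$ by $\epsilon$, where $0<\epsilon\le D$, but still require the limit to lie in $I$.

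\medskip\hrule\smallskip
\noindent{\bf Algorithm 2}, stage $j=0,1,\dots$
\smallskip\hrule\smallskip
\noindent Let $D_j=2^{-j}D$ and $\delta=\min\{\epsilon,D_j\}/(4K)$. Execute the sweep $\lceil D_j/(2\delta)\rceil$ times at scale $\delta$.
\smallskip\hrule\medskip

\begin{theorem}
\label{thm:consensus}
On a feasible network, the non-faulty estimates of Algorithm 2 always stay within $\epsilon$ of $I$, and converge to a common limit in $I$. For $0<\eta\le D$, they stay within $\eta$ of this limit after
\[
O\big(K^2(D/\epsilon+\log(D/\eta))\big)
\]
iterations.
\end{theorem}

\begin{proof}
Suppose that stage $j$ starts with spread at most $D_j$. While the spread exceeds $D_j/2\ge2K\delta$, each sweep reduces it by at least $\delta$, by Lemma~\ref{lem:progress}(b). So the stage ends with spread at most $D_{j+1}$.

By Lemma~\ref{lem:safe}, the non-faulty ranges at the ends of the sweeps are nested, so they shrink to a point of $I$. During a sweep of stage $j$, the estimates leave the current range by at most $K\delta\le\min\{\epsilon,D_j\}$. This gives the bound on the overshoot. It also shows that from stage $j$ on, the estimates are within $2D_j$ of the limit. Stage $j$ takes $O(K^2(1+D_j/\epsilon))$ iterations, and we sum over $j<\lceil\log_2(2D/\eta)\rceil$.
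\eproof
\end{proof}

The term $D/\epsilon$ cannot be avoided by regular algorithms.

\begin{proposition}
\label{prop:lower}
Suppose that $G$ violates the reduced-graph condition. Consider a regular algorithm that keeps the non-faulty estimates in $[-\epsilon,\epsilon]$ whenever they all start at $0$. Then there is an execution with initial spread $D$ in which the spread after $t$ iterations is at least $D-4\epsilon t$ for all $t$.
\end{proposition}

\begin{proof}
Some reduced graph, with faulty set $F$, has two distinct strongly connected components $A$ and $B$ without incoming edges. For $i\in A$, the set $F_i=N_i^--A-F$ has at most $f$ elements.

Consider executions in which $F_i$ is faulty and all other agents start at $0$. Whatever $F_i$ sends in iteration $t$, the remaining arguments of the update of $i$ are at least $-\epsilon$, and the result is at most $\epsilon$. By regularity, for every $y$, the update of $i$ in iteration $t$ returns at most $y+2\epsilon$ whenever all its arguments outside $F_i$ are at most $y$. The mirror statement holds for $B$.

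Now let $F$ be faulty. Start $B$ at $D$ and all other agents at $0$, and let $F$ always send $0$ to $A$ and $D$ to $B$. After $t$ iterations, the estimates are at most $2\epsilon t$ in $A$ and at least $D-2\epsilon t$ in $B$.
\eproof
\end{proof}

Thus, on a fixed feasible network that violates the reduced-graph condition, the best regular algorithm with overshoot $\epsilon$ needs $\Theta(D/\epsilon)$ iterations to halve a spread of $D$.

\subsection{Optimization in Finite Time}

The power $q$ makes Algorithm 1 slow when the gradients are small. If the accuracy is fixed in advance, the power can be replaced by a threshold that grows from stage to stage. Let $\calX$ have finite length $D$, let $0<\eta\le1$, and put $\delta=\eta/K$. Define $\psi_\theta(g)=g-\med\{-\theta,g,\theta\}$, which shrinks $g$ toward zero by $\theta$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 3}, stage $j=0,1,\dots,\lceil1/\eta\rceil$
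\smallskip\hrule\smallskip
\noindent Let $\theta_j=jL\eta$. Repeat the following $\lceil D/\delta\rceil$ times.
\begin{enumerate}
\item Every agent $i$ sets $x_i[t]=P_\calX\big[x_i[t-1]-\psi_{\theta_j}(h_i'(x_i[t-1]))/L\big]$.
\item The sweep is executed once at scale $\delta$.
\end{enumerate}
\hrule\medskip

The first step is order preserving because $\psi_{\theta_j}\circ h_i'$ is $L$-Lipschitz. So Algorithm 3 is regular.

\begin{theorem}
\label{thm:finite}
Let $G$ be feasible, let the costs be admissible, and let $\calX$ have finite length $D$. Algorithm 3 stops after $O(K^2(1+D)/\eta^2)$ iterations, with spread at most $2\eta$. Moreover, for $\gamma=\gamma^*(\calF)$, there is a function $p\in\calA(1/(2\gamma),\gamma)$ such that the final estimates satisfy
\[
p(x_i)-\min_{x\in\calX}p(x)\le(2D+3)L\eta\qquad\text{for all }i\in\calN.
\]
\end{theorem}

\begin{proof}
The number of iterations follows from Proposition~\ref{prop:size}. In the last stage $\theta_j\ge L$, so the gradient steps do nothing. By Lemma~\ref{lem:progress}(b), that stage brings the spread to at most $2K\delta=2\eta$.

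Let $z\in\calX$ satisfy $z-\eta\in\calX$ and $a(z)\ge2L\eta$. We claim that all final non-faulty estimates are at most $z$. By (\ref{eq:a}), we have $g_1(z)+g_\gamma(z)\ge4L\eta$ and $g_\gamma(z)\ge2L\eta$. Let $j$ be the first stage with $\theta_j\ge-g_1(z)$. Then
\[
\theta_j\le\max\{0,-g_1(z)\}+L\eta\le g_\gamma(z)-L\eta.
\]
Consider one repetition in stage $j$, and let $U$ be the maximum of $z$ and the current non-faulty estimates. Then $\psi_{\theta_j}(h_i'(U))\ge0$ for all $i\in\calN$, and $\psi_{\theta_j}(h_i'(U))\ge L\eta$ for all but at most $\gamma-1$ of them. After the gradient step, all non-faulty estimates are therefore at most $U$, and those in an $\calF$-spreading set are at most $U-\eta$. By Lemma~\ref{lem:progress}(a), the sweep brings all of them to at most $U-\delta$. Hence they are at most $z$ at the end of stage $j$. In later stages the threshold is larger, so gradient steps preserve the bound $z$. Sweeps preserve it by Lemma~\ref{lem:safe}. This proves the claim.

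Let $x$ be the final estimate of some non-faulty agent. By the claim and the continuity of $a$, if $a(x)>2L\eta$ then $x\le\min\calX+\eta$. Symmetrically, if $b(x)<-2L\eta$ then $x\ge\max\calX-\eta$. Choose $p\in\calA$ with $|p'(x)|$ as small as possible. By convexity,
\[
p(x)-\min_\calX p\le\max_{y\in\calX}\,p'(x)(x-y).
\]
If $|p'(x)|\le2L\eta$, the right side is at most $2DL\eta$. If $p'(x)>2L\eta$, then $p'(x)=a(x)$ by Lemma~\ref{lem:valid}, so $x\le\min\calX+\eta$ and the right side is at most $L\eta$. The case $p'(x)<-2L\eta$ is symmetric. Finally, $p$ is $L$-Lipschitz, and the other non-faulty estimates are within $2\eta$ of $x$.
\eproof
\end{proof}

\section{Discussion}

For scalar costs in synchronous directed networks, the best value of $\gamma$ under Byzantine faults is $\gamma^*(F)$. It is attained by agents that store one estimate, hear only their neighbors, and do not know the network. This answers the Byzantine case of the question at the end of \cite{partIV} for local algorithms with minimal memory, provided that they may use identifiers and follow a schedule. We have not determined the exact performance of the two particular algorithms of \cite{partIV}, which treat all neighbors alike.

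Three questions remain. First, when the network is unknown, our bound on the length of the sweep is $2^{O(n^2)}$, so in that setting Theorem~\ref{thm:main} is a statement about possibility rather than efficiency. We do not know whether a regular algorithm can do without knowledge of the network and still take polynomial time for fixed $f$. Second, the best $\beta$ for regular algorithms at $\gamma=\gamma^*(F)$ is determined here only up to a factor of two. Third, our proofs use the order of the real line throughout, and say nothing about vector arguments.

\begin{thebibliography}{99}

\bibitem{BBJ}
W.~Ben-Ameur, P.~Bianchi, and J.~Jakubowicz.
Robust distributed consensus using total variation.
\emph{IEEE Transactions on Automatic Control}, 61(6), 2016.

\bibitem{CT}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
\emph{Proceedings of the American Mathematical Society}, 78(3), 1980.

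\bibitem{Dolev}
D.~Dolev.
The Byzantine generals strike again.
\emph{Journal of Algorithms}, 3(1), 1982.

\bibitem{FLM}
M.~J. Fischer, N.~A. Lynch, and M.~Merritt.
Easy impossibility proofs for distributed consensus problems.
In \emph{Proceedings of ACM PODC}, 1985.

\bibitem{George}
A.~George.
Nested dissection of a regular finite element mesh.
\emph{SIAM Journal on Numerical Analysis}, 10(2), 1973.

\bibitem{HKJ}
L.~He, S.~P. Karimireddy, and M.~Jaggi.
Byzantine-robust decentralized learning via ClippedGossip.
arXiv:2202.01545, 2022.

\bibitem{LZKS}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram.
Resilient asymptotic consensus in robust networks.
\emph{IEEE Journal on Selected Areas in Communications}, 31(4), 2013.

\bibitem{multihop}
L.~Su and N.~H. Vaidya.
Reaching approximate Byzantine consensus with multi-hop communication.
arXiv:1411.5282, 2014.

\bibitem{partI}
L.~Su and N.~H. Vaidya.
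Byzantine multi-agent optimization: Part I.
arXiv:1506.04681, 2015.

\bibitem{partIII}
L.~Su and N.~H. Vaidya.
Fault-tolerant multi-agent optimization: Part III.
arXiv:1509.01864, 2015.

\bibitem{partIV}
L.~Su and N.~H. Vaidya.
Fault-tolerant distributed optimization (Part IV): Constrained optimization with arbitrary directed networks.
arXiv:1511.01821, 2015.

\bibitem{TAC}
L.~Su and N.~H. Vaidya.
Byzantine-resilient multiagent optimization.
\emph{IEEE Transactions on Automatic Control}, 66(5):2227--2233, 2021.

\bibitem{SG}
S.~Sundaram and B.~Gharesifard.
Distributed optimization under adversarial nodes.
arXiv:1606.08939, 2016.

\bibitem{TV}
L.~Tseng and N.~H. Vaidya.
Exact Byzantine consensus in directed graphs.
arXiv:1208.5075, 2012.

\bibitem{VTL}
N.~H. Vaidya, L.~Tseng, and G.~Liang.
Iterative approximate Byzantine consensus in arbitrary directed graphs.
In \emph{Proceedings of ACM PODC}, 2012. arXiv:1201.4183.

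\bibitem{YI}
L.~Yuan and H.~Ishii.
Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions.
arXiv:2403.07640, 2024.

\end{thebibliography}

\end{document}
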